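# The Exact Price of Thin Edges: Jump Detection in Gaussian Noise under Qiu's Performance Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu (2002) proposed scoring a jump detector by a weighted average of its false detection rate and its miss rate. We determine how small the expected score can be on a regular grid of $n$ points with Gaussian noise of known variance. The jump location curves are Lipschitz and have no singular points. Their Lipschitz constant and a lower bound on the jumps are known. Suppose a detector must keep its expected score below $\delta_n$ on all such surfaces, where $\delta_n=o(n^{-1/4})$ and $\delta_n$ exceeds a suitable multiple of $\sqrt{\log n/n}$. At a surface $f$ whose curves are smooth and obey the Lipschitz condition with some slack, the least possible expected score is then asymptotic to
$$\Psi(f)\sqrt{n^{-1}\log\{1/(n^{1/4}\delta_n)\}},$$
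with $\Psi(f)$ explicit. One procedure attains this at all such surfaces. A score of order $n^{-1/2}$ at even one of them forces a worst-case score of order at least $n^{-1/4}$, and this is sharp. For a single Lipschitz graph we also find the exact minimax constant.

Key Words: Adaptation; Edge detection; Exact constant; Jump regression surface; Minimax lower bound; Performance measurement; Sparse mixture.

## 1 Introduction

This paper studies how thin a set of detected jump points can be if it must still contain almost all of the true ones. Local smoothing procedures report a band of pixels around each jump location curve (JLC). A wide band has many false detections, while a narrow band can miss small excursions of the curve. Qiu (2002) combined the two errors in one measure, $d^*$, and used it to tune a generalized Sobel detector. His Table 5.2 concerns a smooth JLC. At noise level $0.5$, the four reported values of $d^*$, multiplied by $\sqrt n$, are $1.14$, $1.13$, $1.11$ and $1.12$. This is the behavior of a band with a fixed width in pixels. His theory covers all Lipschitz JLCs, but it concerns the Hausdorff distance. Can any detector have such thin bands at smooth curves and still score well on all Lipschitz curves?

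Existing optimality theory uses other losses. Korostelev and Tsybakov (1993) obtained minimax rates for boundary fragments in the Hausdorff and symmetric difference distances. Henneuse (2024) obtained the Hausdorff rate $\sqrt{\log n/n}$ for planar jump sets with corners and multiple points. With high probability his estimator contains the jump set and lies in a neighborhood of it of that width, so the order $\sqrt{\log n/n}$ below should not be regarded as new. Bengs, Eulert and Holzmann (2019) built asymptotic confidence sets for a smooth jump curve from difference kernel statistics, in the tradition of Müller and Song (1994) and Qiu (1997).

The question is closer to the theory of adaptive confidence sets. Li (1989) found an $n^{-1/4}$ barrier for honest confidence balls. Genovese and Wasserman (2008) and Cai, Low and Ma (2014) showed that bands for a regression function can adapt to smoothness when coverage is relaxed. The latter paper, the closest to ours in spirit, allows a band to miss a small fraction of the points. Brown and Low (1996) bounded the risk at one parameter under a constraint on the risk at another. To our knowledge, the exact dependence of band width on a vanishing worst-case miss rate has not been determined for jump curves, and no exact constant has been published for $d^*$.

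We obtain both, for Gaussian noise and a uniform version of Qiu's Lipschitz assumptions. For example, let the worst-case expected score be limited to $n^{-\beta}$, with $1/4<\beta<1/2$. The best expected score at each smooth surface $f$ is then asymptotic to
$$\Psi(f)\sqrt{(\beta-1/4)\log n/n}.$$
The lower bound applies to all detectors. The matching procedure does not know the number of JLCs, their directions or their jump sizes.

Several tools are borrowed. The lower bounds use the duality between expected size and false coverage (Pratt 1961), tent perturbations as in Korostelev (1993), and the second moment method for sparse mixtures (Ingster 1997; Baraud 2002). The procedure uses local homogeneity tests (cf. Polzehl and Spokoiny 2003) and exceedance counts of the higher criticism type (Donoho and Jin 2004). Thinning a first set of candidates was proposed by Qiu and Yandell (1997).

Section 2 gives the model and the procedure, and Section 3 bounds its risk. Section 4 contains the lower bounds and the main result, Theorem 4.2. Section 5 returns to Qiu's detector, and Section 6 lists limitations. The longer proofs are in the appendices.

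## 2 The Model and the Jump Detection Procedure

Let $n=N^2$, $\Omega=[0,1]^2$ and $\Omega_n=\{1,\dots,N\}^2$. Points of $\mathbb Z^2$ are called pixels. We observe
$$Z_q=f(q/N)+\sigma\varepsilon_q, \tag{2.1}$$
where the $\varepsilon_q$ are independent standard normal variables. To avoid border effects, (2.1) is observed for all pixels with $q/N$ in a fixed bounded neighborhood of $\Omega$.

Let the closed set $D\subset\mathbb R^2$ be the union of the JLCs. As in Qiu (2002), the true jump pixels are $D^*=\{z\in\Omega_n:\operatorname{dist}(z,ND)\le1/\sqrt2\}$, and a detected set $\hat D\subset\Omega_n$ has score
$$d^*=w\frac{|\hat D\setminus D^*|}{|\Omega_n\setminus D^*|}+(1-w)\frac{|D^*\setminus\hat D|}{|D^*|}, \tag{2.2}$$
where $0<w<1$ is fixed.

Fix $m\ge1$, $L>0$, $0<a\le B$ and $0<\rho\le1/4$, and let $\Theta=\{i\pi/m:0\le i<m\}$. For $\theta\in\Theta$, write $(s,t)$ for coordinates whose axes are rotated by $\theta$. We say that $f$ has a *$\theta$-chart* on an open disc if the following hold within the disc:

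- $D$ is the graph $t=g(s)$ of an $L$-Lipschitz function $g:\mathbb R\to\mathbb R$.
- There are $B$-Lipschitz functions $f_+$ and $f_-$ on the disc, bounded by $B$, with $|f_+-f_-|\ge a$.
- $f=f_+$ above the graph, $f=f_-$ below it, and $f$ equals one of the two at each point of the graph.

A chart thus assigns each point to one of two *sides*. The jump size at $p\in D$ is $J(p)=|f_+(p)-f_-(p)|$. The class $\mathcal F_m$ consists of the surfaces that satisfy two assumptions.

**(A 2.1)** $D$ meets $(1/4,3/4)^2$, $|f|\le B$, and $f$ is locally $B$-Lipschitz off $D$.

**(A 2.2)** For each $p\in D$ there is $\theta\in\Theta$ such that $f$ has a $\theta$-chart on the disc of radius $\rho$ about $p$. If $m=1$, we also require $D$ to be the graph of one $L$-Lipschitz function $y=g(x)$.

The case $m=1$ is the boundary fragment model. The cases $m=2$ and $m>2$ are uniform versions of conditions (iii) and (iii)′ of Qiu (2002).

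Put $\phi=\arctan L$. Where $D$ has a tangent, let $\psi(p)$ be the smallest angle between the tangent at $p$ and a line with direction in $\Theta$. We call $f\in\mathcal F_m$ *smooth* if it satisfies one more assumption.

**(A 2.3)** $D$ is a $C^2$ curve, not necessarily connected, and $D\cap\partial\Omega$ has zero length. At each $p\in D$ we have $\psi(p)<\phi$, and $f$ has a $\theta(p)$-chart on the disc of radius $3\rho$ about $p$, for some $\theta(p)$ attaining $\psi(p)$.

If $m\ge2$ and $L>\tan(\pi/2m)$, any finite union of disjoint simple closed $C^2$ curves inside $\Omega$ meets the geometric requirements of (A 2.3) when $\rho$ is small.

For a detector $\hat D$, possibly randomized, define
$$R_n(\hat D,f)=E_f\,d^*,\qquad W_n(\hat D)=\sup_{f\in\mathcal F_m}R_n(\hat D,f).$$

We now describe the procedure. It has one tuning parameter $\mu=\mu_n$. Set
$$\lambda=\sqrt{\log n},\quad r_1=\lambda^{3/2},\quad r_2=\lambda^4,\quad k=\lceil\mu^{1/4}\rceil,\quad \eta=\mu^{1/2}.$$
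A *pair* is an element $(z,\theta)$ of $\Omega_n\times\Theta$. Its two *wedges* of radius $r$ are
$$V_r^\pm=\{q\in\mathbb Z^2:|q-z|\le r,\ \pm t>L|s|+L+1\},$$
where $(s,t)$ are the rotated coordinates of $q-z$. Write $\bar Z(T)$ for the average of the observations in $T$. For disjoint nonempty sets $T$ and $U$, the contrast
$$Y(T,U)=\frac{\omega(T,U)}{\sigma}\{\bar Z(T)-\bar Z(U)\},\qquad \omega(T,U)=\Big(\frac1{|T|}+\frac1{|U|}\Big)^{-1/2},$$
is normal with variance one. Put $\omega=0$ if either set is empty. A *cut* is a set that contains all points strictly below, and none strictly above, an $L$-Lipschitz graph in one of the $m$ coordinate systems.

**Step 1 (Candidates).** A pair is a candidate if $|\bar Z(V^+_{r_1})-\bar Z(V^-_{r_1})|\ge a/2$ and
$$|Y(V\cap H,V\setminus H)|\le\lambda+\lambda^{3/4} \tag{2.3}$$
for both $V=V_{r_1}^\pm$ and every cut $H$ that splits $V$ into two nonempty parts.

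**Step 2 (Pilot fit).** Let $P=(k\mathbb Z)^2$ be the set of *pilot* pixels. For every pair put
$$\hat J=|\bar Z(P\cap V^+_{r_2})-\bar Z(P\cap V^-_{r_2})|.$$
For every $z$, let $Q_z$ consist of the pilot pixels within $2r_2$ of $z$. Choose, by any fixed rule, a half-plane $H$ that maximizes
$$\sum_{q\in Q_z\cap H}\{Z_q-\bar Z(Q_z)\}, \tag{2.4}$$
and let $\ell_z$ be its boundary.

**Step 3 (Checking the fit).** The *levels* are the numbers $u=\mu,2\mu,4\mu,\dots$ that do not exceed $\lambda^2$. For a pair and a level, let $T_u^\pm$ consist of the pixels of $V^\pm_{u^2}\setminus P$ that lie on the same side of $\ell_z$ as $z$, at distance more than $\eta$ from $\ell_z$. Let $I_u$ be the set of all pairs, candidates or not, with
$$\hat J\ge a/2,\qquad \eta<\operatorname{dist}(z,\ell_z)\le u^2,\qquad \hat J\,\omega(T_u^+,T_u^-)\ge\sigma u. \tag{2.5}$$
For these pairs put $Y_u=Y(T^+_u,T^-_u)$. Define
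$$t_u=2u-u^{3/4},\qquad \pi_u=\Pr(|\varepsilon_q|>t_u),\qquad \Delta_u=u^5(1+\sqrt{N\pi_u}).$$
Let $S_u$ count the pairs in $I_u$ with $|Y_u|>t_u$. Level $u$ is *approved* if
$$|I_u|\le Nu^3\quad\text{and}\quad S_u\le|I_u|\pi_u+\Delta_u. \tag{2.6}$$

**Step 4 (Thinning).** Delete a pair if, for some approved level $u$, it belongs to $I_u$ and has $|Y_u|\le\sqrt u$. The detected set $\hat D_\mu$ consists of the $z$ for which some $(z,\theta)$ is an undeleted candidate.

If the fitted line is right, $T_u^+$ and $T_u^-$ lie on one side of the JLC, and $Y_u$ is nearly centered. If the JLC passes through $z$, it separates the two sets, and $|EY_u|$ is about $u$ or more. So (2.6) checks, over the whole image, that excursions of strength $u$ are rare enough for thinning to be safe.

## 3 Accuracy of the Detected Jumps

Define
$$c_0=\frac{2w\sigma\sqrt L}{a},\qquad \Psi(f)=2w\sigma\int_{D\cap\Omega}\frac1{J(p)}\sqrt{\frac{\cos2\psi(p)-\cos2\phi}{\sin2\phi}}\;dp, \tag{3.1}$$
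where $f$ is smooth and $dp$ is arc length. The horizontal step $f_0(x,y)=a\,1\{y>1/2\}$ is smooth, and $\Psi(f_0)=c_0$.

**Theorem 3.1** There are constants $c_1$ and $\mu_*$, depending only on $m,L,a,B,\rho,\sigma$ and $w$, with $c_1=c_0$ when $m=1$, such that the following hold whenever $\mu_*\le\mu=\mu_n\le\lambda$.

(i) $W_n(\hat D_\mu)\le(c_1+o(1))\sqrt{\log n/n}+n^{-1/4}\exp(-\mu^2+\mu^{7/4})$.

(ii) For every smooth $f$, $R_n(\hat D_\mu,f)=O(\mu/\sqrt n)$. If $\mu_n\to\infty$, then $R_n(\hat D_\mu,f)\le(\Psi(f)+o(1))\,\mu/\sqrt n$.

The proof is in Appendix B.

**Remark 3.1** The constant $\Psi(f)$ has a geometric meaning. To divert a straight JLC through a pixel at distance $d$, with slopes at most $L$, one must move a triangle of area $\kappa d^2$ to the other side, where
$$\kappa=\frac{\cot(\phi-\psi)+\cot(\phi+\psi)}2=\frac{\sin2\phi}{\cos2\psi-\cos2\phi}. \tag{3.2}$$
This change has signal-to-noise ratio $J\sqrt\kappa\,d/\sigma$. Reporting all pixels for which the ratio is at most $\mu$ costs about $\Psi(f)\mu/\sqrt n$.

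## 4 Limits on the Performance of Any Detector

**Theorem 4.1** Let $\hat D$ be any sequence of detectors.

(i) $W_n(\hat D)\ge(c_0-o(1))\sqrt{\log n/n}$.

(ii) Suppose $W_n(\hat D)\le n^{-1/4}\exp(-\gamma_n^2)$, where $\gamma_n\to\infty$ and $\gamma_n\le\lambda$. Then $R_n(\hat D,f)\ge(\Psi(f)-o(1))\,\gamma_n/\sqrt n$ for every smooth $f$.

The proof is in Appendix C, and it applies equally along subsequences. Together with Theorem 3.1, it gives the main result.

**Theorem 4.2** Suppose $n^{1/4}\delta_n\to0$ and $\liminf\delta_n/\sqrt{\log n/n}>c_1$. Then, for every smooth $f\in\mathcal F_m$,
$$\inf_{\hat D:\,W_n(\hat D)\le\delta_n}R_n(\hat D,f)=(\Psi(f)+o(1))\sqrt{\frac1n\log\frac1{n^{1/4}\delta_n}}. \tag{4.1}$$
One sequence of detectors, not depending on $f$, attains (4.1) at all smooth $f$.

*Proof.* Let $\gamma^2=\log\{1/(n^{1/4}\delta_n)\}$. Then $\gamma\to\infty$, and $\gamma\le\lambda/2$ for large $n$. Theorem 4.1(ii) gives the lower bound. For the upper bound take $\mu=\gamma+\gamma^{4/5}$. Since $\mu^2-\mu^{7/4}-\gamma^2\to\infty$, the last term in Theorem 3.1(i) is $o(\delta_n)$. Hence $W_n(\hat D_\mu)\le\delta_n$ for large $n$, and Theorem 3.1(ii) applies. ∎

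The two ends of the tradeoff are of separate interest.

**Corollary 4.1** (a) Some detector has $R_n=O(n^{-1/2})$ at every smooth surface and $W_n=O(n^{-1/4})$. Any detector with $R_n=O(n^{-1/2})$ at one smooth surface has $\liminf n^{1/4}W_n>0$.

(b) For $m=1$, $\inf_{\hat D}W_n(\hat D)\sim c_0\sqrt{\log n/n}$. One detector attains this constant and also has $R_n\sim\frac12\Psi(f)\sqrt{\log n/n}$ at every smooth $f$. No detector with $W_n\le n^{-1/2+o(1)}$ has a smaller constant at any smooth $f$.

*Proof.* For the upper bounds take $\mu=\mu_*$ in (a) and $\mu=\lambda/2+\lambda^{4/5}$ in (b). The lower bounds follow from Theorem 4.1. In (a), apply it along any subsequence on which $n^{1/4}W_n\to0$ to get a contradiction. ∎

**Remark 4.1** The quantity $n^{-1/4}e^{-\gamma^2}$ is a product of two factors. Excursions of strength $\gamma$ can occupy a fraction of about $n^{-1/4}e^{-\gamma^2/2}$ of the curve before any global test notices them. Each one is then hidden by the noise with probability about $e^{-\gamma^2/2}$. A pixel-by-pixel test uses only the second factor. This explains why, in (b), the risk at $f_0$ can be half the minimax risk, although the least favorable surfaces are small perturbations of $f_0$.

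## 5 Comparison with the Difference Kernel Procedure

Qiu's detector reports the pixels at which $\max\{|M^{(1)}|,|M^{(2)}|\}$ reaches a threshold. Consider the symmetric form used in his simulations,
$$M^{(1)}(z)=\frac1{nh_np_n}\sum_{(i,j)\in\mathbb Z^2}Z_{z+(i,j)}\Big[K\Big(\frac i{Nh_n},\frac j{Np_n}\Big)-K\Big(\frac i{Nh_n},\frac{-j}{Np_n}\Big)\Big],$$
with $M^{(2)}$ obtained by exchanging the axes. Here $K$ is a probability density on $[-1/2,1/2]\times[0,1]$ that is Lipschitz there and even in its first argument. His consistency theorem requires narrow windows, $h_n/p_n\to0$. Under $d^*$, this requirement costs an unbounded factor even at a straight edge.

**Proposition 5.1** Suppose $Nh_n\to\infty$, $p_n\to0$ and $h_n/p_n\to0$. There is $c>0$ such that, for any deterministic thresholds and all large $n$, this detector satisfies
$$R_n(\hat D,f_0)\ge\min\Big\{n^{-1/4},\ c\sqrt{p_n/h_n}\,\sqrt{\log n/n}\Big\}.$$

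The proof is in Appendix D.

## 6 Concluding Remarks

Theorem 4.2 gives the exact cost, at each smooth surface, of a worst-case guarantee under $d^*$. A score of order $n^{-1/2}$, as suggested by Qiu's table, is attainable at smooth surfaces. It raises the worst-case score from order $\sqrt{\log n/n}$ to order $n^{-1/4}$.

The results have several limitations. The noise is Gaussian, the procedure uses $\sigma$, $a$, $L$ and $m$, and singular points are excluded. For $m\ge2$ the tradeoff (4.1) is exact, but the minimax risk itself is determined only up to a constant factor. Finally, although the procedure examines only $n^{1+o(1)}$ local contrasts, it was designed to attain the asymptotic bounds. We have not studied it numerically.

# Appendix

Lengths are now measured in pixels, and $\Gamma=ND$. Positive constants $C$ and $c$ depend only on the parameters listed in Theorem 3.1 and may change from line to line. We take $n$ and $\mu_*$ sufficiently large. Once a smooth $f$ and a number $\epsilon$ are fixed, the constants $C_f$ and $c_f$, the order symbols, and the required size of $n$ may depend on them. The value of $\mu_*$ does not. The standard normal tail is $\bar\Phi$, and $2\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$.

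## A Counting Pixels and Cuts

A convex set of area $A$ and diameter at most $r$ contains $A+O(r+1)$ pixels and $A/k^2+O(r/k+1)$ pilot pixels.

A bounded number of charts cover the part of $D$ near $\Omega$, so this part has bounded length. By (A 2.1) and (A 2.2), $D$ contains an arc of diameter at least $\rho/2$ inside $(1/8,7/8)^2$. Every point of the plane is within $1/\sqrt2$ of a pixel. Hence, uniformly over $\mathcal F_m$ and $1\le r\le2r_2$,
$$|D^*|\ge cN,\qquad |\{z\in\Omega_n:\operatorname{dist}(z,\Gamma)\le r\}|\le CrN. \tag{A.1}$$

Let $f$ be smooth. For $z$ within $r_2$ of $\Gamma$, let $p(z)\in D$ be the point nearest to $z/N$. Define the *depth*
$$\nu(z)=J\sqrt\kappa\,\operatorname{dist}(z,\Gamma)/\sigma,$$
with $J$ and $\kappa$ evaluated at $p(z)$. Put $\nu=\infty$ for the other pixels. The functions $J$ and $\kappa$ are continuous, and $\phi-\psi\ge c_f$ near $\Omega$. Divide $D$ into short arcs on which $J$ and $\kappa$ are nearly constant. The normal band of half-width $r$ about an arc of $\Gamma$ of length $lN$ contains $(2+o(1))rlN$ pixels if $r\to\infty$ and $r\le r_2$. Since $D\cap\partial\Omega$ has zero length, it follows that
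$$w\,|\{z\in\Omega_n:\nu(z)\le x\}|=(\Psi(f)+o(1))\,xN\qquad(x\to\infty,\ x=O(\lambda)). \tag{A.2}$$

Finally, cuts split a wedge of radius $r_1$ in at most $e^{Cr_1}$ ways. To see this, center the coordinates at $z$, truncate the graph at heights $\pm(r_1+1)$, and record the integer parts of its heights at the integers $|s|\le r_1+1$. There are at most $e^{Cr_1}$ records. Cuts with the same direction and record agree outside a strip of vertical half-width $L+1$ around one of the graphs, and this strip contains at most $Cr_1$ pixels of the wedge.

## B Proof of Theorem 3.1

For each $z\in D^*$, fix a point of $\Gamma$ within $1/\sqrt2$ of $z$ and a chart there, with direction $\theta$. Call $(z,\theta)$ a *true pair*. In coordinates centered at $z$, the curve satisfies $|t|<L|s|+L+1$. The two wedges of a true pair therefore lie on opposite sides. We use repeatedly that, in a window of radius $r\le2r_2$, the surface varies by at most $Cr/N$ on each side.

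**Part 1: the candidates.** For a true pair, the first condition of Step 1 fails with probability at most $e^{-c\lambda^3}$. All contrasts in (2.3) have mean $o(1)$. So (2.3) fails with probability at most
$$\exp\{C\lambda^{3/2}-(\lambda+\lambda^{3/4}-1)^2/2\}=o(n^{-1/2}). \tag{B.1}$$

A pair with $\operatorname{dist}(z,\Gamma)>r_1$ is a candidate with probability at most $e^{-c\lambda^3}$. For any other pair, a chart at a nearest point of $\Gamma$ divides each wedge $V=V^\pm_{r_1}$ into a majority side and a minority side. This division is made by a cut. Put
$$b_n=(\sigma/a)^2(\lambda+\lambda^{4/5})^2.$$
Call the pair *ambiguous* if both minorities have at most $b_n$ pixels and the two majority sides differ.

Suppose a minority has $b>b_n$ pixels. The corresponding contrast has
$$\omega^2=b(1-b/|V|)\ge b_n(1-C/\lambda).$$
Its mean is at least $\lambda+\lambda^{4/5}-C$ in absolute value, so (2.3) holds with probability at most $\exp(-c\lambda^{8/5})$. Suppose instead that both minorities have at most $b_n$ pixels and the majority sides agree. Then the expected wedge averages differ by $o(1)$, and the pair is a candidate with probability at most $e^{-c\lambda^3}$. By (A.1), uniformly over $\mathcal F_m$,
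$$E_f\,|\{\text{candidates that are not ambiguous}\}|=o(N). \tag{B.2}$$

In an ambiguous pair, one wedge has its majority on the side opposite to $z$. Its pixels at distance less than $\operatorname{dist}(z,\Gamma)$ from $z$ belong to its minority. Thus $\operatorname{dist}(z,\Gamma)\le C\lambda$, and there are at most $C\lambda N$ ambiguous pairs.

**Part 2: the constant when $m=1$.** Let $\Gamma$ be the graph of $G$. Let $v_i\le C\lambda$ be the greatest height above $G(i)$ of an ambiguous pixel in column $i$, with $v_i=0$ if there is none above the graph. The upper wedge of such a pixel lies above the graph. Its lower wedge therefore has at most $b_n$ pixels above the graph.

Put $l=\lceil\sqrt{b_n/L}\,\rceil$. In column $i+s$, with $|s|\le l$, these pixels include all those with heights strictly between $G(i+s)$ and $G(i)+v_i-L|s|-L-1$, because $C\lambda<r_1$. Hence
$$\sum_{|s|\le l}\{G(i)-G(i+s)+v_i-L|s|-L-2\}\le b_n. \tag{B.3}$$
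This also holds when $v_i=0$, since every term is then negative.

By telescoping, $|\sum_{i=1}^N\{2G(i)-G(i+s)-G(i-s)\}|\le2Ls^2$. Averaging (B.3) over $i$ gives
$$\frac1N\sum_{i=1}^Nv_i\le\frac{b_n+Ll(l+1)}{2l+1}+C=(1+o(1))\frac{\sigma\sqrt L}a\lambda.$$
The same holds below the graph. So there are at most $(c_0/w+o(1))\lambda N$ ambiguous pixels.

Parts 1 and 2 show that the detector without Step 4 has worst-case risk at most $(c_1+o(1))\lambda/\sqrt n$, with $c_1=c_0$ when $m=1$. Step 4 adds no false detections. To prove (i), it remains to count the true pairs that it deletes.

**Part 3: deletion of true pairs.** Each pilot wedge has at least $c\lambda^{15/2}$ pixels. Let $\mathcal E_1$ be the event that, for every pair, the noise in the difference defining $\hat J$ is at most $\lambda^{-5/2}$ in absolute value. Then $\Pr(\mathcal E_1^c)=o(n^{-2})$.

Condition on pilot data in $\mathcal E_1$. The sets $I_u$ and $T_u^\pm$ are now fixed, and each $Y_u$ is normal with variance one. Fix a level with $|I_u|\le Nu^3$, since other levels delete nothing.

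Call two pairs neighbors if their centers are within $2u^2$. Each pair has at most $Cu^4$ neighbors, itself included, and non-neighbors use disjoint data. The covariance of two indicators is at most the mean of either. Therefore every partial sum $S$ of the indicators that make up $S_u$ satisfies
$$\operatorname{Var}S\le Cu^4\,ES. \tag{B.4}$$

Suppose $I_u$ contains $\tau\ge1$ true pairs. For each of them $\hat J\le J+2\lambda^{-5/2}$, so (2.5) gives
$$|EY_u|\ge u\,\frac{J-C\lambda^4/N}{\hat J}\ge u-1.$$
A true pair thus has $|Y_u|>t_u$ with probability at least $q_u=\bar\Phi(u-u^{3/4}+1)$, and $q_u\ge2\pi_u$. Every other pair has $|Y_u|>t_u$ with probability at least $\pi_u$, whatever its mean. Consequently
$$X:=ES_u-|I_u|\pi_u\ge\tau q_u/2.$$

Fix a true pair in $I_u$, and let $S'$ be $S_u$ with the terms of its neighbors omitted. Then $S'$ is independent of this pair's contrast, and approval implies $S'\le|I_u|\pi_u+\Delta_u$. If $X\ge4\Delta_u$, then $ES'$ exceeds this bound by at least $X-Cu^4-\Delta_u\ge X/2$. By (B.4) and Chebyshev's inequality,
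$$\Pr(S'\le|I_u|\pi_u+\Delta_u)\le\frac{Cu^4(Nu^3\pi_u+X)}{X^2}\le\frac{C\Delta_u}X.$$
The final bound is trivial if $X<4\Delta_u$. So the expected number of true pairs deleted at level $u$ is at most
$$\tau\,\bar\Phi(u-1-\sqrt u)\,\frac{C\Delta_u}X\le C\Delta_u\frac{\bar\Phi(u-1-\sqrt u)}{\bar\Phi(u-u^{3/4}+1)}\le C\Delta_u e^{-u^{7/4}/2}. \tag{B.5}$$
The last step uses that $e^{x^2/2}\bar\Phi(x)$ is decreasing.

Since $\sqrt{\pi_u}\le\exp(-u^2+u^{7/4})$, the sum of (B.5) over the levels is at most
$$2e^{-\mu}\{1+\sqrt N\exp(-\mu^2+\mu^{7/4})\}.$$
Dividing by $|D^*|\ge cN$ and taking $\mu_*$ large proves (i).

**Part 4: the pilot line at a smooth surface.** Fix a smooth $f$. Let $z$ be within $r_2$ of $\Gamma$, and let $\ell$ be the tangent to $\Gamma$ at its nearest point. In the disc of radius $2r_2$ about $z$, the curve is within distance $1$ of $\ell$, because $r_2^2/N\to0$. Let $H_0$ be the half-plane bounded by $\ell$ on the side where $f$ is higher.

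Each side of the curve holds at least one sixth of $Q_z$. Half-planes cut out at most $C|Q_z|^2$ subsets of $Q_z$. A union bound therefore gives a pilot event $\mathcal E_2$, of probability $1-o(n^{-2})$, on which the following hold for all such $z$.

- $f(q/N)-\bar Z(Q_z)$ is at least $a/8$ on the higher side of $Q_z$ and at most $-a/8$ on the lower side.
- For every half-plane $H$, the sum of $\varepsilon_q(1_H(q)-1_{H_0}(q))$ over $Q_z$ is at most $4\lambda\sqrt{n_H}$, where $n_H=|Q_z\cap(H\triangle H_0)|$.

At most $Cr_2/k$ pixels of $Q_z$ lie within $1$ of $\ell$. Comparing the maximizer $H$ of (2.4) with $H_0$ gives
$$0\le-an_H/8+Cr_2/k+4\sigma\lambda\sqrt{n_H}.$$
Hence $n_H\le Cr_2/k$. The part of $H\triangle H_0$ in the disc is a union of two convex sets, so its area is at most $Ckr_2$.

Take the two points of $\ell$ at distance $r_2$ from the point of tangency. The discs of radius $r_2/2$ about them lie in the large disc and are bisected by $\ell$. If $\ell_z$ is at distance $x$ from one of these points, then $H\triangle H_0$ has area at least $cr_2\min(x,r_2)$ in that small disc. So both points are within $Ck$ of $\ell_z$. Since $\mu\ge\mu_*$, we conclude that throughout the large disc
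$$\text{the suitably signed distances to }\ell\text{ and }\ell_z\text{ differ by at most }Ck\le\eta-2. \tag{B.6}$$

Condition on pilot data in $\mathcal E_1\cap\mathcal E_2$. By (B.6), no true pair satisfies (2.5). With Part 1, this shows that misses contribute $o(n^{-1/2})$ to the risk at $f$.

Every pair in $I_u$ has $\hat J\ge a/2$ and so lies within $r_2$ of $\Gamma$. By (B.6) and (A.1), $|I_u|\le CNu^2\le Nu^3$. Also by (B.6), $T_u^+$ and $T_u^-$ lie on one side of $\Gamma$, so $|EY_u|\le C\lambda^8/N$. The probability of $|Y_u|>t_u$ is an even function of $EY_u$ with bounded second derivative. Thus $ES_u\le|I_u|\pi_u+1$. By (B.4), Chebyshev's inequality and the normal tail bound, each pair in $I_u$ satisfies
$$\Pr(\text{it is not deleted})\le\frac{Cu^4(Nu^3\pi_u+1)}{(\Delta_u-1)^2}+\Pr(|Y_u|>\sqrt u)\le Cu^{-3}. \tag{B.7}$$

**Part 5: false detections at a smooth surface.** We keep the same conditioning. Fix $\epsilon\in(0,1]$ with $(1+\epsilon)(1-k^{-2})\ge1$ for large $n$. The value $\epsilon=1$ always qualifies, and every $\epsilon$ does if $\mu\to\infty$.

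Consider an ambiguous pair with $\nu(z)\ge\max\{(1+\epsilon)\mu,\nu_0\}$, where $\nu_0$ is a large constant depending on $f$ and $\epsilon$. Put $d=\operatorname{dist}(z,\Gamma)\le C\lambda$. Choose the level $u$ with
$$u\le\nu(z)/(1+\epsilon)<2u.$$
Then $c_fu\le d\le C_fu$. We claim that the pair belongs to $I_u$. The distance condition in (2.5) follows from (B.6), since $\eta\le\sqrt u$ and $\nu_0$ is large.

For either sign, consider the fractions of $V^\pm_{r_1}$ and of $P\cap V^\pm_{r_2}$ that lie on the side of $z$. Since $d=o(r_1)$, each is within $o(1)$ of the fraction of the wedge's directions that point to that side of $\ell$. Ambiguity therefore gives $\hat J=J+o(1)$, where $J=J(p(z))$.

It remains to bound $\omega(T^+_u,T^-_u)$. By (B.6), $T^\pm_u$ contains all non-pilot pixels of $V^\pm_{u^2}$ in the half-plane of points that lie on the side of $z$ and more than $2\eta$ from $\ell$. Both wedge apexes are at distance at least $d'=d-2\eta-L-1$ inside this half-plane.

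Write $\psi=\psi(p(z))$ and $r=d'/\sin(\phi-\psi)\le C_fu$. Measure angles $\alpha\in[-\pi,\pi]$ from the normal that points from $z$ toward $\ell$. The part of either wedge that lies in the half-plane and within $r$ of its apex has area at least
$$\frac12\int\min\{r,\ d'/(\cos\alpha)_+\}^2\,d\alpha.$$
The integral is over an arc of length $\pi-2\phi$ whose center is at angular distance at least $\psi$ from zero. The integrand is even and nondecreasing in $|\alpha|$, so the integral is smallest when this distance equals $\psi$. The displayed area is then $\kappa d'^2$, by (3.2).

These regions are convex and have diameter at most $C_fu$. Hence
$$|T_u^\pm|\ge(1-k^{-2})\kappa d^2(1-C_fu^{-1/2}).$$
At least half of the directions of one wedge do not point toward $\ell$, so one of the two sets has at least $cu^4$ pixels. Therefore
$$\frac{\hat J^2\omega^2}{\sigma^2}\ge(1-k^{-2})\,\nu(z)^2\{1-C_fu^{-1/2}-o(1)\}\ge u^2$$
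for large $\nu_0$ and $n$. This proves the claim.

At most $C_fNu$ pairs are assigned to level $u$. By (B.7), the expected number that survive, over all levels, is at most $C_fN\sum_uu^{-2}=O(N)$. With (B.2), and since $\mathcal E_1\cap\mathcal E_2$ fails with probability $o(n^{-2})$,
$$E_f|\hat D_\mu|\le|\{z\in\Omega_n:\nu(z)\le(1+\epsilon)\mu\}|+O(N).$$
Taking $\epsilon=1$ and using (A.1) gives the first statement of (ii). If $\mu\to\infty$, use (A.2) and let $\epsilon\downarrow0$ to get the second. ∎

## C Proof of Theorem 4.1

**Tents.** Let $f$ be smooth. Fix $\epsilon\in(0,1)$, and let $\gamma\to\infty$ with $\gamma\le\lambda$. Put
$$\mathcal Z=\{z\in\Omega_n\setminus D^*:\nu(z)\le(1-\epsilon)\gamma\}.$$
For $z\in\mathcal Z$, take a chart of direction $\theta(p(z))$ that contains a fixed-size neighborhood of $p(z)$. Write $z=(s_z,t_z)$, and let $\Gamma$ be the graph of $G$. The *tent at $z$* replaces $G$ by
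$$\max\{G(s),\,t_z-L|s-s_z|\}\quad\text{or}\quad\min\{G(s),\,t_z+L|s-s_z|\},$$
according as $z$ lies above or below the graph. The functions $f_\pm$ are unchanged. The new graph is $L$-Lipschitz and passes through $z$.

Since $\phi-\psi\ge c_f$, the change lies within $C_f\gamma$ of $z$. By (3.2), it affects at most $\kappa\operatorname{dist}(z,\Gamma)^2+C_f\gamma$ pixels, each by $J+o(1)$. Let $\sigma\zeta_z$ be the Euclidean norm of the change in the mean vector. For large $n$,
$$\zeta_z^2\le b^2:=(1-\epsilon)\gamma^2.$$
The likelihood ratio for adding the tent is $\Lambda_z=\exp(\zeta_z\xi_z-\zeta_z^2/2)$, where $\xi_z$ is standard normal when the tent is absent. In that case, uniformly in $z$,
$$\Pr\{\Lambda_z\ge\exp(-b^2/2-\gamma^{3/2})\}\to1. \tag{C.1}$$

**Proof of (ii).** Take $\gamma=\gamma_n$, and let
$$\mathcal Z_0=\{z\in\mathcal Z:P_f(z\notin\hat D)\ge\epsilon\}.$$
We show that $|\mathcal Z_0|\le N$ for large $n$. Suppose not. By the pigeonhole principle, at least $cN$ members of $\mathcal Z_0$ share a direction $\theta(p(z))$ and have their points $p(z)$ within $\rho/2$ of one such point $p_0$. Choose greedily among them a set $\mathcal Z_1$ with
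$$c_fN/\gamma^2\le|\mathcal Z_1|\le N,$$
whose members are separated by a large multiple of $\gamma$. Their tents, built in the chart of radius $3\rho$ about $p_0$, occupy disjoint intervals of $s$.

Adding any subset of these tents gives a surface in $\mathcal F_m$. Indeed, in the original units all changes lie within $\rho$ of $p_0$. Points of the new curve within $2\rho$ of $p_0$ use the modified chart, and all others keep their old charts. The remaining conditions are preserved for large $n$.

Add each tent independently with probability
$$\alpha=N^{-1/2}e^{-b^2/2}/\gamma.$$
Under $P_f$ the $\Lambda_z$ are independent. The product
$$\Pi_z=\prod_{z'\in\mathcal Z_1\setminus\{z\}}(1-\alpha+\alpha\Lambda_{z'})$$
has mean one and variance at most $\exp(N\alpha^2e^{b^2})-1\to0$. So, with $P_f$-probability at least $\epsilon/2$, we have $z\notin\hat D$, $\Pi_z\ge1/2$, and the event in (C.1).

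When its tent is present, $z$ is a true jump pixel, and by (A.1) missing it costs at least $c/N$. The worst-case risk is at least the average risk. Therefore
$$W_n(\hat D)\ge\frac cN\sum_{z\in\mathcal Z_1}\alpha\,E_f\big[1\{z\notin\hat D\}\Lambda_z\Pi_z\big]\ge\frac{c_f}{\gamma^3}\,n^{-1/4}\exp\{-(1-\epsilon)\gamma^2-\gamma^{3/2}\}.$$
For large $n$ this exceeds $n^{-1/4}e^{-\gamma^2}$, a contradiction.

By (A.1) and (A.2), it follows that
$$R_n(\hat D,f)\ge\frac wn(1-\epsilon)(|\mathcal Z|-N)=\{(1-\epsilon)^2\Psi(f)+o(1)\}\frac\gamma{\sqrt n}.$$
Let $\epsilon\downarrow0$.

**Proof of (i).** Take $f=f_0$ and $\gamma=\lambda$. Group the columns into blocks of $\lceil\lambda^2\rceil$, discarding any incomplete block. Remove from $\mathcal Z$ the pixels within a large multiple of $\lambda$ of a block boundary. A fraction $o(1)$ of $\mathcal Z$ is lost, and each block retains at most $\lambda^4$ pixels.

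Independently in each block, make no change with probability $1-\epsilon$. Otherwise add a tent at a uniformly chosen retained pixel. All resulting surfaces are in $\mathcal F_m$.

Fix a retained $z$, and condition on the choices in the other blocks. Let $P_0$ be the law with no change in the block of $z$, and $P_z$ the law with the tent at $z$. The pixel $z$ is a true jump pixel under $P_z$ and is not one under $P_0$. Its contribution to the average risk is at least
$$(1-\epsilon)\frac wn\,P_0(z\in\hat D)+\frac{c\epsilon}{\lambda^4N}\,P_z(z\notin\hat D). \tag{C.2}$$
By (C.1),
$$P_z(z\notin\hat D)\ge N^{-1+\epsilon}e^{-\lambda^{3/2}}\{P_0(z\notin\hat D)-o(1)\}_+.$$
Since $N^\epsilon e^{-\lambda^{3/2}}/\lambda^4\to\infty$, expression (C.2) is at least $(1-\epsilon-o(1))w/n$. Summing over $z$ and using (A.2) gives
$$W_n(\hat D)\ge\{(1-\epsilon)^2c_0-o(1)\}\lambda/\sqrt n.$$
Let $\epsilon\downarrow0$. ∎

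## D Proof of Proposition 5.1

Here constants may also depend on $K$. The weights of $M^{(1)}$ are even in $i$ and odd in $j$, and those of $M^{(2)}$ have the opposite parities. The two statistics are therefore independent. Under $f_0$, $M^{(2)}$ has mean zero, and the mean of $M^{(1)}$ depends only on the row.

The weights of $M^{(1)}$ with $j>0$ sum to $1+o(1)$ and are spread over at most $Cnh_np_n$ pixels. So its variance is at least $c/(nh_np_n)$. Moving by one row changes its mean by at most $C/(Np_n)$, that is, by at most $C\sqrt{h_n/p_n}$ standard deviations.

The set $D^*$ consists of one or two rows. Let $q_j$ be the probability that a pixel $j$ rows above the top one is not reported. If $R_n(\hat D,f_0)\le n^{-1/4}$, then $q_0\le Cn^{-1/4}$. The Cauchy–Schwarz inequality, applied to the likelihood ratio of the shifted normal law, gives
$$q_j\le q_0^{1/2}\exp(Cj^2h_n/p_n)\le1/2\qquad\text{for }1\le j\le c\lambda\sqrt{p_n/h_n}.$$
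These rows lie in $\Omega_n$, because $p_n/h_n\le N$ for large $n$. Each contributes at least $w/(2N)$ to the risk, which proves the bound. ∎
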